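# INERTIAL FORWARD-BACKWARD SPLITTING IN BANACH SPACES: A GEOMETRIC CRITERION FOR NON-VANISHING INERTIA

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the Halpern-type inertial forward-backward method of Cholamjiak and Shehu in a uniformly convex and uniformly smooth Banach space $X$, for one accretive inclusion or for finitely many visited cyclically. Let $\omega(X)$ be the largest $s$ such that $\|x+sh\|\le\|x-h\|$ whenever $x$ is Birkhoff orthogonal to $h$. Under the usual assumptions on the operators, step sizes and anchoring weights, we prove strong convergence for arbitrary inertial parameters in $[0,(1-\lambda)\omega(X)/51]$, where $\lambda<1$ is the relative step size. No rule involving the iterates is needed. Conversely, if $\dim X\ge2$, every constant inertia in $(\omega(X),1)$ produces unbounded iterates for some finite family of inclusions. The constant $\omega$ is positive for $L_p$ and the Schatten classes, $1<p<\infty$. For finite families without forward terms, the best bound on the inertia in $\ell_p$ is asymptotic to $\log p^*/(2p^*)$ as $p^*=\max\{p,p/(p-1)\}\to\infty$. The order is the same for a single inclusion when variable step sizes are allowed.

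*Keywords*: inertial term; forward-backward splitting; accretive operator; Bregman distance; strong convergence; Banach space

*MSC 2020*: 47H06, 47J25, 46B20

## 1. Introduction

Let $X$ be a real Banach space, and let $A\colon X\to X$ and $B\colon X\to2^X$ be accretive. We are concerned with the inclusion

$$0\in Ax+Bx,\tag{1.1}$$

and more generally with finding a common solution of $m$ such inclusions. The standard tool is the forward-backward map $J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$; see [9], [16]. López et al. [10] added a Halpern anchor and obtained strong convergence in uniformly convex and $q$-uniformly smooth spaces.

An inertial method evaluates this map at an extrapolated point. In Hilbert spaces, Alvarez and Attouch [2] proved weak convergence of the inertial proximal point method for nondecreasing inertial parameters bounded by a constant less than $1/3$. Conditions that likewise do not involve the iterates are known for many other Hilbert space schemes [3], [11], [13], including anchored ones [7].

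In the Banach spaces considered in [10], Cholamjiak and Shehu [4, Theorem 3.1] proved strong convergence of

$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(J^B_{r_n}(y_n-r_n(Ay_n+a_n))+b_n\big)\end{cases}\tag{1.2}$$

under the *on-line rule*

$$\beta_n\|x_n-x_{n-1}\|=o(\alpha_n).\tag{1.3}$$

Under this rule the extrapolation is no larger than the errors $a_n,b_n$ that the method tolerates anyway. The published variants for accretive operators that we know of, such as [1], keep a restriction of this kind. The usual norm inequalities do not remove it. They estimate the cost of extrapolation by the modulus of smoothness and the gain of a resolvent step by the modulus of convexity, and these have different orders in $L_p$ for $p\ne2$.

**Contribution.** We measure both cost and gain by one Bregman distance. This leads to a constant $\omega(X)\in[0,1]$ that governs the admissible inertia.

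- ▷ In every uniformly convex and uniformly smooth space, (1.3) is needed only at indices where $\beta_n$ exceeds $(1-\lambda)\omega(X)/51$. Here $\lambda<1$ is the relative step size defined in Assumption 3.2. Below this level the $\beta_n$ are arbitrary. The result, Theorem 3.1, contains [4, Theorem 3.1] and also covers finitely many inclusions.
- ▷ For finite families, $\omega(X)$ is the right quantity. If $\dim X\ge2$ and the forward operators vanish, the best bound on the inertia lies between $\omega(X)/51$ and $\omega(X)$. Thus a positive bound exists exactly when $\omega(X)>0$. This holds for $L_p$ and the Schatten classes, $1<p<\infty$, and fails for some uniformly convex, $2$-uniformly smooth planes.
- ▷ In $\ell_p$ this best bound is asymptotic to $\log p^*/(2p^*)$, both as $p\to1$ and as $p\to\infty$. For a single inclusion, with the variable step sizes allowed in [4], it can be larger by at most a factor $2+o(1)$.

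Two questions are not settled here. We do not prove that $\omega(X)>0$ is necessary for a single inclusion in a general space. Also, our single-inclusion example uses widely varying steps, so it gives no upper bound for constant steps.

## 2. Preliminaries

Throughout, $X$ is uniformly convex and uniformly smooth. For an exponent $p>1$, put $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. Let $\phi=\|\cdot\|^p/p$ and let $j=\nabla\phi$ be the generalized duality mapping. It is uniformly continuous on bounded sets [5]. The *Bregman distance*

$$D(x,y)=\phi(x)-\phi(y)-\langle x-y,j(y)\rangle$$

is nonnegative, convex in $x$ and jointly homogeneous of degree $p$. It satisfies

$$D(x,w)=D(x,y)+D(y,w)+\langle x-y,j(y)-j(w)\rangle.\tag{2.1}$$

Since $\phi$ is uniformly convex on bounded sets [18, Theorem 2], bounded sequences satisfy

$$D(x_n,y_n)\to0\ \Longrightarrow\ \|x_n-y_n\|\to0.\tag{2.2}$$

An operator $B$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for all $r>0$. Its resolvents are then nonexpansive. Every Lipschitz accretive map defined on all of $X$ is $m$-accretive.

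**Theorem 2.1** ([17, Corollary 1]). *Let $T\colon X\to X$ be nonexpansive with a fixed point, and let $u\in X$. As $t\downarrow0$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly to $Qu$, where $Q$ is the unique sunny nonexpansive retraction onto $\operatorname{Fix}(T)$.*

Parts (i) and (ii) of the next lemma are essentially in [10].

**Lemma 2.1.** *Let $B$ be $m$-accretive and let $I-\rho A$ be nonexpansive. For $0<r\le\rho$ put $T_r=J_r^B(I-rA)$. Then:*

(i) *$T_r$ is nonexpansive and $\operatorname{Fix}(T_r)=(A+B)^{-1}(0)$.*

(ii) *$\|y-T_{r'}y\|\le2\|y-T_ry\|$ for $0<r'\le r$.*

(iii) *If $z\in\operatorname{Fix}(T_r)$ and $v=T_ry$, then $\langle y-v,j(v-z)\rangle\ge-(r/\rho)D(y-z,v-z)$.*

Proof. The map $I-rA$ is a convex combination of $I$ and $I-\rho A$, and (i) follows. The resolvent identity gives $T_ry=J^B_{r'}\big(\tfrac{r'}r(y-rAy)+(1-\tfrac{r'}r)T_ry\big)$. Hence $\|T_{r'}y-T_ry\|\le\|y-T_ry\|$, which proves (ii).

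For (iii), accretivity of $B$ gives $\langle y-v,j(v-z)\rangle\ge r\langle Ay-Az,j(v-z)\rangle$. The vector $u=y-z-\rho(Ay-Az)$ has norm at most $\|y-z\|$, so

$$\begin{aligned}\rho\langle Ay-Az,j(v-z)\rangle&=\phi(y-z)-\phi(u)-D(y-z,v-z)+D(u,v-z)\\&\ge-D(y-z,v-z).\qquad\square\end{aligned}$$

The following consequence of Theorem 2.1 is standard.

**Lemma 2.2.** *Let $T^1,\dots,T^m\colon X\to X$ be nonexpansive with common fixed point set $S\ne\emptyset$. There is a unique sunny nonexpansive retraction $Q$ onto $S$. If $\{x_n\}$ is bounded and $\|x_n-T^ix_n\|\to0$ for each $i$, then $\limsup_n\langle u-Qu,j(x_n-Qu)\rangle\le0$ for all $u\in X$.*

Proof. By strict convexity, $T=\frac1m\sum_iT^i$ has fixed point set $S$. Take $Q$ and $z_t$ from Theorem 2.1. Since $I-T$ is accretive and $(I-T)z_t=\frac t{1-t}(u-z_t)$,

$$\langle u-z_t,j(x_n-z_t)\rangle\le\frac{1-t}t\|x_n-Tx_n\|\,\|x_n-z_t\|^{p-1}.$$

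Let $n\to\infty$ and then $t\downarrow0$, using the uniform continuity of $j$ on bounded sets. □

We write $x\perp h$ if $\langle h,j(x)\rangle=0$. This is Birkhoff orthogonality, and it implies that $t\mapsto\|x+th\|$ is nondecreasing on $[0,\infty)$. For $w\neq0$, let $P_w=\langle\cdot,j(w)\rangle w/\|w\|^p$ be the norm-one projection onto $\mathbb Rw$. Put $P_0=0$.

**Definition 2.1.** Let

$$\omega(X)=\max\{s\ge0\colon\|x+sh\|\le\|x-h\|\text{ whenever }x\perp h\}.$$

A triple $(p,s,\kappa)$ with $p>1$ and $s,\kappa>0$ is *admissible* for $X$ if the Bregman distance of exponent $p$ satisfies

$$D(x+sh,x)\le\kappa D(x-h,x)\quad\text{for all }x,h\in X.\tag{2.3}$$

Taking $x=0$ shows that $\omega(X)\le1$. By convexity, (2.3) implies

$$D(x+th,x)\le(\kappa t/s)D(x-h,x),\qquad0\le t\le s.\tag{2.4}$$

**Lemma 2.3.** *If $(p,s,\kappa)$ is admissible, then $\omega(X)\ge s\min\{1,1/\kappa\}$. Conversely, if $\omega(X)>0$, then $(2,\omega(X)/25,1)$ is admissible.*

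Proof. If $x\perp h$, then $D(x+th,x)=\phi(x+th)-\phi(x)$ for all real $t$. The first claim therefore follows from (2.4).

For the converse let $p=2$ and $s=\omega(X)/25$. The case $x=0$ is clear, so assume $\|x\|=1$. Write $h=ax+k$ with $x\perp k$, and put $\psi(t,k)=\|tx+k\|-|t|\ge0$. The function $\psi$ is positively homogeneous in $(t,k)$ and nonincreasing in $t\ge0$. Moreover,

$$2D(x+h,x)=a^2+2|1+a|\,\psi(1+a,k)+\psi(1+a,k)^2.\tag{2.5}$$

Suppose $|a|\le1/2$. Then $1+sa\le3(1-a)$ and, since $3s\le\omega(X)$,

$$\psi(1+sa,sk)\le\psi(\tfrac12,sk)=\tfrac13\psi(\tfrac32,3sk)\le\tfrac13\psi(\tfrac32,-k)\le\tfrac13\psi(1-a,-k).$$

Comparing (2.5) for $sh$ and for $-h$ term by term gives (2.3).

Suppose $|a|>1/2$ and put $M=\sqrt{2D(x-h,x)}$. By (2.5), $M\ge|a|>1/2$. Also $\|x-h\|^2=M^2+1-2a\le(M+1)^2$, so $\|h\|\le M+2\le5M$. Hence

$$\begin{aligned}2D(x+sh,x)&\le2s(\|h\|+|a|)+s^2\|h\|^2\\&\le4s(M+1)+25s^2M^2\le(24s+25s^2)M^2\le M^2.\qquad\square\end{aligned}$$

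**Lemma 2.4.** *We have $\omega(X^*)=\omega(X)$. If $(p,s,\kappa)$ is admissible for $X$, then $(p',s/\kappa,1/\kappa)$ is admissible for $X^*$.*

Proof. For $s\ge0$, we have $s\le\omega(X)$ exactly when $\|P_w-s(I-P_w)\|\le1$ for all $w$. Since $P_w^*=P_{j(w)}$ and $j$ is onto, the first claim follows.

By (2.1), $D(x+sh,x)=\max_y\{s\langle h,j(y)-j(x)\rangle-D(x,y)\}$. Thus (2.3) is equivalent to

$$s\langle x-w,j(y)-j(x)\rangle\le\kappa D(w,x)+D(x,y)\quad\text{for all }w,x,y.$$

On $X^*$ with exponent $p'$, the duality mapping is $j^{-1}$ and the Bregman distance satisfies $D^*(j(y),j(x))=D(x,y)$. After division by $\kappa$, the last display is the required inequality for the points $j(y),j(x),j(w)$. □

## 3. Approximation method

We list the hypotheses first and then state the method. Problem (1.1) is the case $m=1$.

**Assumption 3.1.**

(a) $X$ is uniformly convex and uniformly smooth.

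(b) For some $\rho>0$ and all $i=1,\dots,m$, the map $I-\rho A_i\colon X\to X$ is nonexpansive and $B_i$ is $m$-accretive.

(c) $S=\bigcap_{i=1}^m(A_i+B_i)^{-1}(0)$ is nonempty.

**Assumption 3.2.** The sequences $\{\alpha_n\}\subset(0,1)$, $\{a_n\},\{b_n\}\subset X$, $\{\varepsilon_n\},\{r_n\}\subset(0,\infty)$ and the number $\beta_*\ge0$ satisfy:

(i) $\|a_n\|+\|b_n\|+\varepsilon_n=o(\alpha_n)$;

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(iii) $\liminf_nr_n>0$ and $\lambda:=\limsup_nr_n/\rho<1$;

(iv) either $\beta_*=0$ or, for some admissible triple $(p,s,\kappa)$,

$$\beta_*<\frac{(1-\lambda)s}{1-\lambda+s+\kappa}.\tag{3.1}$$

**Algorithm 3.1**

*Step 0*: Fix $\beta\in[0,1)$ and $x_0,x_1\in X$, and put $n=1$.

*Step 1*: With the convention $\varepsilon_n/0=\infty$, pick any $\beta_n$ such that

$$0\le\beta_n\le\max\Big\{\beta_*,\ \min\Big\{\beta,\frac{\varepsilon_n}{\|x_n-x_{n-1}\|}\Big\}\Big\}.$$

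*Step 2*: Take $i=i(n)\in\{1,\dots,m\}$ with $i\equiv n\pmod m$, and put

$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big(J^{B_i}_{r_n}(y_n-r_n(A_iy_n+a_n))+b_n\big).\end{cases}\tag{3.2}$$

*Step 3*: Increase $n$ by one and return to Step 1.

Remark 3.1. (a) By Lemma 2.3 and $\lambda>0$, the value $\beta_*=(1-\lambda)\omega(X)/51$ always satisfies (iv). Every sequence in $[0,\beta_*]$ is allowed in Step 1.

(b) In [4], $X$ is $q$-uniformly smooth with coefficient $k_q$, and $A$ is $\alpha$-inverse strongly accretive of order $q$. The inequality $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+k_q\|y\|^q$ then shows that $I-\rho A$ is nonexpansive for $\rho=(\alpha q/k_q)^{1/(q-1)}$. So the setting of [4] is covered by $m=1$ and $\beta_*=0$.

(c) In a Hilbert space $(2,1,1)$ is admissible, and (3.1) reads $\beta_*<(1-\lambda)/(3-\lambda)$. As $\lambda\to0$ this gives the constant $1/3$ of [2].

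**3.1. Convergence analysis.** Let Assumptions 3.1 and 3.2 hold. We use the exponent $p$ from (iv), or $p=2$ if $\beta_*=0$. Write $T^i_r=J_r^{B_i}(I-rA_i)$ and $z=Qx_0$, with $Q$ from Lemma 2.2. After a translation we may assume $z=0$.

If $\beta_n>\beta_*$, then $\|y_n-x_n\|\le\varepsilon_n$. At such indices we redefine $\beta_n=0$ and $y_n=x_n$, leaving $\{x_n\}$ unchanged. From now on, therefore, $\beta_n\le\beta_*$ for all $n$. With $v_n=T^{i(n)}_{r_n}y_n$ we have

$$x_{n+1}=v_n+\alpha_ng_n,\qquad g_n=x_0-v_n+f_n,\qquad f_n\to0,\tag{3.3}$$

because nonexpansiveness gives $\alpha_n\|f_n\|\le\varepsilon_n+r_n\|a_n\|+\|b_n\|$ for large $n$.

Put $\bar\gamma=\beta_*/(1-\beta_*)$ and $\chi=\bar\gamma/s$. If $\beta_*=0$, put $\chi=\kappa=0$. Condition (iv) says that $(1-\lambda)(1-\chi)>\lambda\bar\gamma+\kappa\chi$. We can therefore fix $\lambda<\lambda'<\mu<1$ and $\chi<\theta<1$ such that

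$$c_0:=(1-\mu)(1-\theta)-\mu\bar\gamma-\kappa\chi>0.$$

To handle nonmonotone inertia we use weights of the kind employed by Attouch and Cabot [3]:

$$\gamma_n=\sum_{k\ge n}\beta_n\beta_{n+1}\cdots\beta_k,\qquad\gamma_n=\beta_n(1+\gamma_{n+1}),\qquad0\le\gamma_n\le\bar\gamma.$$

Finally, define

$$w_n=x_n+\frac{\gamma_n}\theta(x_n-x_{n-1}),\qquad E_n=(1-\theta)\phi(x_n)+\theta\phi(w_n).$$

The point $y_n$ lies between $x_n$ and $w_n$, since

$$(1+\gamma_{n+1})y_n=(1+\gamma_{n+1}-\theta)x_n+\theta w_n.\tag{3.4}$$

**Lemma 3.1.** *There is $c>0$ such that, for all large $n$,*

$$E_{n+1}\le E_n-c\big(D(x_n,v_n)+D(y_n,v_n)\big)+\alpha_n\langle g_n,\xi_n\rangle,\tag{3.5}$$

*where $\xi_n=(1-\theta)j(x_{n+1})+(\theta+\gamma_{n+1})j(w_{n+1})$.*

Proof. Let $n$ be so large that $r_n\le\lambda'\rho$. Write $v=v_n$ and $\gamma=\gamma_{n+1}$, and put

$$\tilde w=v+\frac\gamma\theta(v-x_n),\qquad\tilde E=(1-\theta)\phi(v)+\theta\phi(\tilde w).$$

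Expand each value of $\phi$ as $\phi(x)=\phi(v)+\langle x-v,j(v)\rangle+D(x,v)$. By (3.4), $(1-\theta)(x_n-v)+\theta(w_n-\tilde w)=(1+\gamma)(y_n-v)$. Hence

$$E_n-\tilde E=(1+\gamma)\langle y_n-v,j(v)\rangle+(1-\theta)D(x_n,v)+\theta D(w_n,v)-\theta D(\tilde w,v).$$

By Lemma 2.1 (iii), the first term is at least $-\lambda'(1+\gamma)D(y_n,v)$. By (3.4) and the convexity of $D(\cdot,v)$,

$$\theta D(w_n,v)\ge\mu\theta D(w_n,v)\ge\mu(1+\gamma)D(y_n,v)-\mu(1+\gamma-\theta)D(x_n,v).$$

If $\beta_*>0$, then $\gamma/\theta\le s$, and (2.4) gives $\theta D(\tilde w,v)\le\kappa\chi D(x_n,v)$. If $\beta_*=0$, this holds because $\tilde w=v$. Together these estimates yield

$$E_n-\tilde E\ge(\mu-\lambda')D(y_n,v)+c_0D(x_n,v).$$

Finally, $x_{n+1}=v+\alpha_ng_n$ and $w_{n+1}=\tilde w+(1+\gamma/\theta)\alpha_ng_n$. The subgradient inequality at $x_{n+1}$ and at $w_{n+1}$ gives $E_{n+1}\le\tilde E+\alpha_n\langle g_n,\xi_n\rangle$. □

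The next lemma is a subsequence argument in the spirit of Maingé [12]. We rescale the iterates so that boundedness need not be known in advance.

**Lemma 3.2.** *Put $\delta_n=\alpha_n+\dots+\alpha_{n+m-1}$. For every $\epsilon>0$ there are $\eta>0$ and $N$ such that*

$$n\ge N\ \text{ and }\ E_{n+m}\ge\epsilon\quad\Longrightarrow\quad E_{n+m}\le E_n-\eta\delta_n.$$

Proof. Otherwise there is a subsequence of indices $n$ along which

$$E_{n+m}\ge\epsilon,\qquad E_{n+m}\ge E_n-o(\delta_n).\tag{3.6}$$

Put $R_n=1+E_n^{1/p}$. We may assume that, along this subsequence, $R_n$ either is bounded or tends to infinity. Below, $k$ ranges over $n,\dots,n+m-1$, and a hat denotes division by $R_n$.

The vectors $x_n$ and $w_n$ are $O(R_n)$. By (3.3), (3.4), the inequality $\|v_k\|\le\|y_k\|$ and induction on $k$, so are $y_k$, $v_k$, $g_k$, $x_{k+1}$ and $w_{k+1}$. Sum (3.5) over $k$, use (3.6) and divide by $R_n^p$. This gives

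$$\sum_k\big(D(\hat x_k,\hat v_k)+D(\hat y_k,\hat v_k)\big)=O(\delta_n)\to0.$$

By (2.2) and (3.3), each of $\hat y_k$, $\hat v_k$, $\hat x_{k+1}$ and $\hat w_{k+1}$ equals $\hat x_n+o(1)$. Consequently,

$$\begin{aligned}R_n^{-p}E_{n+m}&=\phi(\hat x_n)+o(1),\\ R_n^{-p}\langle g_k,\xi_k\rangle&=(1+\gamma_{k+1})\big(\langle\hat x_0,j(\hat x_n)\rangle-\|\hat x_n\|^p\big)+o(1).\end{aligned}\tag{3.7}$$

By (3.6), $R_n^{-p}E_{n+m}$ is bounded away from zero. Thus $\liminf\|\hat x_n\|>0$.

We claim that $\limsup\langle\hat x_0,j(\hat x_n)\rangle\le0$. If $R_n\to\infty$, then $\hat x_0\to0$ and the claim is clear. If $R_n$ is bounded, then $y_k-v_k\to0$ and $y_k-x_n\to0$. Put $r=\inf_lr_l>0$. Since $i(k)$ takes every value in $\{1,\dots,m\}$, Lemma 2.1 (i) and (ii) give $\|x_n-T^i_rx_n\|\to0$ for each $i$. The claim now follows from Lemma 2.2.

By (3.7) and $R_n\ge1$, there is $\eta>0$ such that eventually $\langle g_k,\xi_k\rangle\le-\eta$ for all $k$ in the window. Summing (3.5) gives $E_{n+m}\le E_n-\eta\delta_n$, which contradicts (3.6). □

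**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the iterates of Algorithm 3.1 converge strongly to $Qx_0$, where $Q$ is the sunny nonexpansive retraction onto $S$. In particular, under Assumption 3.1 and Assumption 3.2 (i)–(iii), the iteration (3.2) converges strongly to $Qx_0$ for every choice of*

$$\beta_n\in\big[0,(1-\lambda)\omega(X)/51\big].$$

Proof. Fix $\epsilon>0$, take $\eta$ and $N$ from Lemma 3.2, and let $n\ge N$ run through one residue class modulo $m$. On this class $\sum\delta_n=\infty$. Since $E_n\ge0$, the lemma forces $E_n<\epsilon$ for some such $n$. It also shows that $E_n<\epsilon$ implies $E_{n+m}<\epsilon$. Hence $E_n\to0$, and so $x_n\to0=z$. The last assertion follows from Remark 3.1 (a). □

## 4. Applications

Theorem 3.1 removes the on-line rule whenever $\omega(X)>0$. This property passes to closed subspaces, and by Lemma 2.4 to duals and quotients. We now verify it for two families of spaces.

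**4.1. Inclusions in $L_p$.** Here (2.3) reduces to a scalar inequality.

**Lemma 4.1.** *Let $p\ge2$, $0<s<1$ and $\kappa=s\exp\big(2(p-1)s/(1-s)\big)$. Then $(p,s,\kappa)$ is admissible for every $L_p$ space.*

Proof. The Bregman distance of $L_p$ is the integral of the scalar one, so we may take $X=\mathbb R$. For $x=0$, (2.3) follows from $s^p\le\kappa$. By homogeneity it remains to show that $F(sh)\le\kappa F(-h)$, where $F(t)=|1+t|^p-1-pt$.

For $t\ge0$ we have $F''(-t)\le F''(t)$, and hence $F(-t)\le F(t)$. So for $h\le0$, $F(sh)\le F(-sh)\le sF(-h)$.

For $h>0$ it suffices to compare derivatives, that is, to prove

$$s\big((1+sh)^{p-1}-1\big)\le\kappa\big(1-(1-h)|1-h|^{p-2}\big).\tag{4.1}$$

If $h\ge2/(1-s)$, this follows from $1+sh\le h-1$. Otherwise the left side is at most

$$s\,\mathrm e^{(p-1)sh}\big(1-\mathrm e^{-(p-1)sh}\big)\le\kappa\big(1-\mathrm e^{-(p-1)h}\big),$$

and (4.1) follows from $(1-h)|1-h|^{p-2}\le\mathrm e^{-(p-1)h}$. □

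**Theorem 4.1.** *Let $X$ be a closed subspace of an $L_p$ space, $1<p<\infty$. Under Assumption 3.1 and Assumption 3.2 (i)–(iii), the iteration (3.2) converges strongly to $Qx_0$ whenever*

$$0\le\beta_n\le(1-\lambda)\frac{\log p^*}{7p^*}\quad\text{for all }n.$$

Proof. Put $s=\log p^*/(3p^*)<1/8$. Since $\log t\le3t^{1/5}$,

$$\frac{2(p^*-1)s}{1-s}\le\frac{16}{21}\log p^*\le\frac45\log p^*\le\log\frac1s.$$

By Lemmas 4.1 and 2.4, $(p,s,1)$ is admissible for $L_p$, and hence for $X$. As $3(2+s)<7$, the stated bound satisfies (3.1). □

This includes the Sobolev spaces $W^{k,p}$ with their usual $p$-sum norm.

**4.2. Inclusions in Schatten classes.** We use approximate symmetry of the Bregman distance. For powers of norms this property is studied in [8] and [15]. Its link with doubling estimates, on which the next lemma is modelled, is familiar from the Monge–Ampère equation [6].

**Lemma 4.2.** *Suppose $D(x,y)\le KD(y,x)$ for all $x,y\in X$, and let $(1+2s)^{1+K}=2$. Then $(p,s,1)$ is admissible.*

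Proof. Put $w=x-h/2$ and $g(t)=D(w+th/2,w)$. Then $tg'(t)=g(t)+D(w,w+th/2)\le(1+K)g(t)$. Hence $g(1+2s)\le2g(1)$, that is, $D(x+sh,w)\le2D(x,w)$.

By (2.1) and the monotonicity of $j$, we also have $D(x+sh,w)\ge D(x+sh,x)+D(x,w)$. Therefore $D(x+sh,x)\le D(x,w)$. A second use of (2.1) gives

$$D(x-h,x)\ge\langle x-w,j(x)-j(w)\rangle\ge D(x,w).\qquad\square$$

**Theorem 4.2.** *For $1<p<\infty$, the Schatten class $S_p$, regarded as a real Banach space, satisfies $\omega(S_p)>0$. Hence Theorem 3.1 applies in $S_p$ with $\beta_*>0$.*

Proof. The space $S_p$ is uniformly convex and uniformly smooth [14]. Let $D_{\mathbb R}$ be the scalar Bregman distance of exponent $p$. The ratio $D_{\mathbb R}(a,b)/D_{\mathbb R}(b,a)$ is homogeneous of degree zero. It extends continuously to the whole unit circle, with value $1$ where $a=b$, so it is bounded by some $K$.

For Hermitian matrices with spectral decompositions $x=\sum_ia_iU_i$ and $y=\sum_kb_kV_k$, the computation behind Klein's inequality gives

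$$D(x,y)=\sum_{i,k}\operatorname{tr}(U_iV_k)\,D_{\mathbb R}(a_i,b_k).$$

The weights are nonnegative, so $D(x,y)\le KD(y,x)$. The real-linear map $x\mapsto\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$ doubles $\phi$, and hence doubles $D$. The inequality therefore holds for all matrices, and by density on $S_p$. Apply Lemmas 4.2 and 2.3. □

## 5. Examples of divergence

In this section $A_i=0$. Then $\rho$ is arbitrary, and Assumption 3.2 (iii) only requires $\{r_n\}$ to be bounded and bounded away from zero.

Let $b(X)$ be the supremum of all $\beta_*\in[0,1)$ with the following property: (3.2) converges for all finite families $\{B_i\}$ as in Assumption 3.1, all starting points, all parameters satisfying Assumption 3.2 (i)–(iii), and all $\beta_n\in[0,\beta_*]$. Define $b_1(X)$ in the same way with $m=1$. Letting $\rho\to\infty$ in Theorem 3.1 gives

$$b_1(X)\ge b(X)\ge\frac s{1+s+\kappa}\quad\text{for every admissible }(p,s,\kappa).\tag{5.1}$$

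Both examples below have $a_n=b_n=0$ and constant inertia $\beta_n=\beta\in(0,1)$. Put $\gamma=\beta/(1-\beta)$ and $G=1+\gamma$. We follow the *state* $(x_n,x_n-x_{n-1})$, with norm $\|(x,d)\|=\|x\|+\|d\|$.

Without the anchor, a *step* with resolvent $J$ is the $3$-Lipschitz map

$$(x,d)\mapsto\big(J(x+\beta d),\,J(x+\beta d)-x\big).$$

As $W\to\infty$, the composition of $W$ steps with $J=I$ converges in operator norm to $\Gamma(x,d)=(x+\gamma d,0)$. A *block* is a finite composition of steps whose resolvents are positively homogeneous.

**Lemma 5.1.** *Let $\|e\|=1$, $\zeta_*=(e,0)$, $t_*>1$ and $K>0$. Suppose that for each $\eta>0$ there is a block $\Phi$ with the following property: whenever $\|\zeta-\zeta_*\|\le1$, some $t\in\mathbb R$ satisfies*

$$|t-t_*|\le K\|\zeta-\zeta_*\|+\eta,\qquad\|\Phi(\zeta)-t\zeta_*\|\le\eta.$$

*Then for one of these blocks, repeated periodically, and for some $\bar\alpha>0$, the iteration (3.2) with $x_0=x_1=e$ is unbounded whenever all $\alpha_n\le\bar\alpha$.*

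Proof. Choose $\epsilon\in(0,1)$ with $t_1:=t_*-(K+1)\epsilon>1$, and take the block for $\eta=\epsilon/2$. Let $U$ be the closed $\epsilon$-ball about $\zeta_*$. If $\bar\alpha$ is small, an anchor of norm at most $1$ with weights at most $\bar\alpha$ changes the output of the block on $U$ by at most $\epsilon/2$. So the anchored block maps $U$ into $\bigcup_{t\ge t_1}tU$.

By homogeneity we may divide both the state and the anchor by $t$ and repeat the argument. After $k$ blocks the state lies in $tU$ for some $t\ge t_1^k$, so the iterate has norm at least $(1-\epsilon)t_1^k$. □

**Theorem 5.1.** *Let $\dim X\ge2$ and $\omega(X)/(1+\omega(X))<\beta<1$. There are bounded linear accretive operators $B_1,\dots,B_m$, starting points and $\bar\alpha>0$ such that (3.2), with $r_n=1$ and $\beta_n=\beta$, is unbounded whenever all $\alpha_n\le\bar\alpha$.*

Proof. Since $\gamma>\omega(X)$, there are $x\perp h$ such that $e=x-h$ has norm $1$ and $u=x+\gamma h$ has norm greater than $1$. Join $u/\|u\|$ to $e$ by a rectifiable arc on the unit sphere, and take successive points $u_0=u/\|u\|,u_1,\dots,u_N=e$ on it. We have

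$$0\le1-\langle u_{k-1},j(u_k)\rangle\le\|u_k-u_{k-1}\|\,\|j(u_k)-j(u_{k-1})\|.$$

The sum of the right sides tends to zero with the mesh. We can thus arrange that

$$t_*:=\|u\|\prod_{k=1}^N\langle u_{k-1},j(u_k)\rangle>1.$$

For $L>0$ the operator $L(I-P_w)$ is accretive. Its resolvent $P_w+(I-P_w)/(1+L)$ tends to $P_w$ in norm as $L\to\infty$. The zero operator has resolvent $I$. Hence the following composition $\Phi_0$ is a norm limit of linear blocks:

1. one step with $P_x$, followed by $\Gamma$;
2. two consecutive steps with $P_{u_k}$, for $k=1,\dots,N$ in turn;
3. $\Gamma$ again.

The first stage maps $\zeta_*=(e,0)$ to $(x,h)$ and then to $(u,0)$. Two steps with $P_w$ map $(y,0)$ to $(P_wy,0)$. Therefore $\Phi_0\zeta_*=t_*\zeta_*$. After the two steps with $P_e$, any state lies in $\mathbb Re\times\mathbb Re$, so $\Phi_0$ has range $\mathbb R\zeta_*$. Lemma 5.1 applies with $K=\|\Phi_0\|$. □

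Remark 5.1. Give $\mathbb R^2$ the Day–James norm that equals the $\ell_2$ norm on the first and third quadrants and the $\ell_4$ norm on the other two. This norm is strictly convex and its square has a Lipschitz gradient. The plane is therefore uniformly convex and $2$-uniformly smooth. For $x=(1,0)$, $h=(0,t)$ and any $s>0$, we have $\|x+sh\|=(1+s^2t^2)^{1/2}>(1+t^4)^{1/4}=\|x-h\|$ for small $t>0$. Thus $\omega=0$, and Theorem 5.1 applies to every $\beta\in(0,1)$.

In $\ell_p$ a single operator suffices. We build it from pieces of very different strengths, so that the step size selects the piece that acts.

**Theorem 5.2.** *Let $1<p<\infty$, $p\ne2$, and put $\tau=p^{-1/p}(p')^{-1/p'}$. Let $\beta$ lie in the nonempty interval $(1-\tau,\,1-1/p^*)$. There are a Lipschitz $m$-accretive operator $B$ on $\ell_p$ with $B^{-1}(0)=\{0\}$, a periodic sequence $\{r_n\}\subset(0,\infty)$, starting points and $\bar\alpha>0$ such that (1.2), with $A=0$ and $\beta_n=\beta$, is unbounded whenever all $\alpha_n\le\bar\alpha$.*

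Proof. The number $\tau$ is a weighted geometric mean of $1/p$ and $1/p'$, so it lies strictly between them. Hence the interval is nonempty, $g:=G\tau>1$, and $G=1/(1-\beta)$ lies strictly between $p$ and $p'$. Put $c=(p-1)^{1/p}$ and $\nu=1-G/p$. Then

$$\tau=c^{p-1}/p,\qquad c\tau=1/p',\qquad\nu(1-cg)=(1-G/p)(1-G/p')<0.\tag{5.2}$$

*The operator.* Let $M\ge3$. Denote the unit vectors by $e_k$ and the coordinates by $x^k$, and set $e_0=-e_M$ and $x^0=-x^M$. For $1\le k\le M$ define

$$L_k(x)=x^{k-1}-cx^k,\qquad h_k=e_{k-1}/p-\tau e_k,\qquad C_kx=\max\{L_k(x),0\}\,h_k.$$

By (5.2), $L_k(h_k)=1$, and $\langle h_k,j(x)\rangle$ has the same sign as $L_k(x)$. Hence $C_k$ is accretive. Put also $C_{M+1}x=x-x^Me_M$ and $C_{M+2}=I$. For $\Lambda>1$ let

$$B=\sum_{k=1}^{M+2}\Lambda^{-2k}C_k.$$

This operator is Lipschitz, positively homogeneous and accretive, and $0$ is its only zero.

*A model orbit.* Let $u_0=e_0$ and $u_k=u_{k-1}-GC_ku_{k-1}$ for $1\le k\le M$. By induction,

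$$u_k=\nu\sum_{i=0}^{k-1}g^ie_i+g^ke_k\qquad(k<M).$$

For $1\le i<k<M$ this gives $L_i(u_k)=\nu(1-cg)g^{i-1}<0$. For $1\le k<M$ it gives $L_k(u_k)=-\gamma g^{k-1}<0$.

For large $M$ we have $L_M(u_{M-1})=g^{M-1}+c\nu>0$, and so $L_M(u_M)<0$. Passing from $u_{M-1}$ to $u_M$ does not change $L_2,\dots,L_{M-2}$. As $M\to\infty$,

$$\begin{gathered}a:=(u_M)^M=g^M+O(1),\qquad L_1(u_M)=-g^M+O(1),\\ L_{M-1}(u_M)=\nu(1-cg)g^{M-2}+O(1).\end{gathered}$$

We can therefore fix $M$ so that $\gamma a>1$ and $L_i(u_k)\le0$ for all $1\le i\le k\le M$. Also $u_M-C_{M+1}u_M=ae_M$, and $L_i(ae_M)\le0$ for all $i$. By convexity,

$$C_i(u_{k-1}-tC_ku_{k-1})=0\qquad(1\le i<k\le M+1,\ 0\le t\le1).\tag{5.3}$$

*The resolvents.* Let $J^{(k)}=J^B_r$ with $r=\Lambda^{2k+1}$. For $k\le M+1$ put $x=u_{k-1}-\frac\Lambda{1+\Lambda}C_ku_{k-1}$. Then $x+\Lambda C_kx=u_{k-1}$, and (5.3) gives $x+\Lambda^{2k+1}Bx=u_{k-1}+O(1/\Lambda)$. Since $J^{(k)}$ is nonexpansive,

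$$J^{(k)}u_{k-1}\to u_{k-1}-C_ku_{k-1}\quad\text{as }\Lambda\to\infty.\tag{5.4}$$

For $k\in\{M+1,M+2\}$, any $y$ and $x=J^{(k)}y$, we have

$$\Lambda\|C_kx\|^p=\Lambda\langle C_kx,j(x)\rangle\le\langle y-x,j(x)\rangle\le\|y\|^p.\tag{5.5}$$

Finally, $\|J_1^By-y\|\le\|By\|=O(\Lambda^{-2})\|y\|$.

*The block.* Call $W$ consecutive steps with $r=1$ a *pause*. The block consists of one step with $J^{(k)}$ followed by a pause, for $k=1,\dots,M$ in turn, and then one step with $J^{(M+1)}$, one with $J^{(M+2)}$, and a last pause.

Write $o(1)$ for a quantity that becomes arbitrarily small, uniformly on bounded sets of states, when first $W$ and then $\Lambda$ is chosen large. A pause equals $\Gamma+o(1)$.

Let $\zeta_*=(e_0,0)$ and start from $\zeta$ with $\|\zeta-\zeta_*\|\le1$. By (5.4), a step with $J^{(k)}$ and a pause take $(u_{k-1},0)$ to $(u_k,0)+o(1)$. Steps and $\Gamma$ have Lipschitz constants independent of $W$ and $\Lambda$. So after the step with $J^{(M+1)}$ the iterate is within $K'\|\zeta-\zeta_*\|+o(1)$ of $ae_M$, where $K'$ depends only on $M$ and $\beta$.

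By (5.5) this iterate equals $te_M+o(1)$, where $|t-a|\le K'\|\zeta-\zeta_*\|+o(1)$. By (5.5) again, the next state is $(0,-te_M)+o(1)$. The last pause takes it to $\gamma t\zeta_*+o(1)$. Lemma 5.1 applies with $t_*=\gamma a$ and $K=\gamma K'$. □

**Corollary 5.1.** (i) *If $X$ is uniformly convex and uniformly smooth and $\dim X\ge2$, then*

$$\frac{\omega(X)}{51}\le b(X)\le\frac{\omega(X)}{1+\omega(X)}.$$

(ii) *For $L_p$ spaces of dimension at least two,*

$$b(L_p)=(1+o(1))\frac{\log p^*}{2p^*}\quad\text{as }p^*\to\infty.$$

(iii) *For $1<p<\infty$ with $p\ne2$,*

$$\frac{\log p^*}{7p^*}\le b_1(\ell_p)\le\frac{1+\log p^*}{p^*}.$$

Proof. Part (i) follows from (5.1), Lemma 2.3 and Theorem 5.1.

For (ii), fix $\epsilon\in(0,1)$ and apply Lemma 4.1 with exponent $p^*$ and $s=(1-\epsilon)\log p^*/(2p^*)$. Then $\kappa\to0$ as $p^*\to\infty$. The bound in (5.1) is unchanged when $(s,\kappa)$ is replaced by $(s/\kappa,1/\kappa)$. By Lemma 2.4, the lower estimate follows both for $p\ge2$ and for $p<2$.

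For the upper estimate, note that $b(L_p)\le\omega(L_p)\le\omega(\ell_p^2)=\omega(\ell_{p^*}^2)$. We may thus assume $p\ge2$. The vectors $x=(1,p^{-1/p})$ and $h=(-2/p,2p^{-1/p})$ satisfy

$$x\perp h,\qquad\|x-h\|^p<8,\qquad\|x+sh\|^p\ge(1+2s)^p/p.$$

Hence $\omega(\ell_p^2)\le\big((8p)^{1/p}-1\big)/2=(1+o(1))\log p/(2p)$.

Part (iii) follows from Theorem 4.1 with $\rho\to\infty$ and from Theorem 5.2, since $1-\tau\le\log(1/\tau)\le(1+\log p^*)/p^*$. □

## References

[1] *A. Adamu, D. Kitkuan, A. Padcharoen, C. E. Chidume, P. Kumam*: Inertial viscosity-type iterative method for solving inclusion problems with applications. Math. Comput. Simul. *194* (2022), 445–459.

[2] *F. Alvarez, H. Attouch*: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. *9* (2001), 3–11.

[3] *H. Attouch, A. Cabot*: Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions. Appl. Math. Optim. *80* (2019), 547–598.

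[4] *P. Cholamjiak, Y. Shehu*: Inertial forward-backward splitting method in Banach spaces with application to compressed sensing. Appl. Math. *64* (2019), 409–435.

[5] *I. Cioranescu*: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht, 1990.

[6] *L. Forzani, D. Maldonado*: On geometric characterizations for Monge–Ampère doubling measures. J. Math. Anal. Appl. *275* (2002), 721–732.

[7] *C. Izuchukwu, S. Reich, Y. Shehu, A. Taiwo*: Strong convergence of forward-reflected-backward splitting methods for solving monotone inclusions with applications to image restoration and optimal control. arXiv:2208.06871 (2022).

[8] *S. Kindermann*: A note on the approximate symmetry of Bregman distances. arXiv:1808.06790 (2018).

[9] *P.-L. Lions, B. Mercier*: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. *16* (1979), 964–979.

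[10] *G. López, V. Martín-Márquez, F. Wang, H.-K. Xu*: Forward-backward splitting methods for accretive operators in Banach spaces. Abstr. Appl. Anal. *2012* (2012), Article ID 109236.

[11] *D. A. Lorenz, T. Pock*: An inertial forward-backward algorithm for monotone inclusions. J. Math. Imaging Vis. *51* (2015), 311–325.

[12] *P.-E. Maingé*: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. *16* (2008), 899–912.

[13] *J. J. Maulén, I. Fierro, J. Peypouquet*: Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791 (2022).

[14] *C. A. McCarthy*: $c_p$. Isr. J. Math. *5* (1967), 249–271.

[15] *M. Nilsson, P. Giselsson*: The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296 (2025).

[16] *G. B. Passty*: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. *72* (1979), 383–390.

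[17] *S. Reich*: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. *75* (1980), 287–292.

[18] *H.-K. Xu*: Inequalities in Banach spaces with applications. Nonlinear Anal. *16* (1991), 1127–1138.
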